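# Per-loss reinsurance and investment with unknown drift: sharp bounds on the probability of drawdown near the safe level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Liang minimized the probability of drawdown in a diffusion model with common shock dependence, per-loss reinsurance and investment, with all parameters known. As the distance $z$ to the safe level tends to zero, their minimum is $z^{p+o(1)}$. We ask how much of the exponent $p=p(\theta)$ can be kept when the volatility is known but the drift $\theta$ of the stock and the claims is not. We prove a lower bound for every adaptive strategy at every surplus below the safe level. A matching construction determines all attainable exponents in two cases: when only the stock drift is unknown, and over all markets in which nonnegativity of the retentions does not bind. In these cases, the Han–Liang strategy computed for $\theta_0$ has exponent $(p(\theta)-|\theta-\theta_0|^2/2r)^+$, where $r$ is the interest rate. We modify it so that its probability of drawdown at $\theta_0$ is $1+o(1)$ times the minimum, while the quadratic loss is divided by $p(\theta_0)$. No larger improvement is possible. We also show that one policy attains the exponent $p(\theta)/2$ in every market, and that the fraction $1/2$ is sharp.

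## 1 Introduction

Drawdown occurs when an insurer's surplus falls to a fixed fraction of its running maximum. Angoshtari et al. [1] minimized its probability by investment, and Han et al. [11] did so by reinsurance. In both cases the optimal strategy maximizes the ratio of drift to variance, as in Pestien and Sudderth [16]. Han and Liang [10] treated several classes of business linked by a common shock. They added interest, a risky asset and the drawdown criterion to the model of Bai et al. [2], and solved the problem under the expected value and variance premium principles.

With interest there is a safe level, above which full reinsurance can be paid for forever. At a distance $z$ below it, the minimum probability of drawdown decays like a power $z^p$, as in the investment problem of Browne [6]. The exponent $p$ plays the role of the adjustment coefficient.

Under the expected value principle, the strategy given in Section 5 of [10] does not involve the claim size distributions. It does involve the stock drift and the expected profit on each class, and these are hard to estimate. It is natural to ask whether the results of [10] can be improved so that these inputs are learned from experience, at no cost in the exponent.

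Parameter uncertainty has been studied under other criteria. Bayraktar and Zhang [5] minimized the probability of lifetime ruin against a penalized worst-case drift. Karatzas [14] solved a Bayesian goal problem with a deadline. Bäuerle and Leimcke [3] studied Bayesian learning for dependent lines under exponential utility, and Gurevich et al. [9] minimized worst-case regret for a system with unknown drift. Henkes et al. [12] showed that a capital buffer computed from an estimated adjustment coefficient misses its target decay rate. To our knowledge, the drawdown exponents that one adaptive strategy can attain in several markets at once have not been determined, even for ruin with investment alone.

Compared with [10], this paper makes three contributions. Firstly, we prove a lower bound on the probability of drawdown that holds for every strategy and for all drifts simultaneously (Theorem 3.1). Secondly, we match its exponent as $z\downarrow0$ on every family of markets in which the nonnegativity constraints on the retentions have the same multiplier (Theorem 4.2). This covers an unknown stock drift, and it covers the family in which these constraints do not bind. No policy attains the optimal exponent at two points of such a family. Thirdly, we show that the strategy of [10] can be made less sensitive to a wrong drift at asymptotically no cost, and on these families we find the exact limit of that improvement (Theorem 5.2). All results concern the diffusion model with known volatility. They hold for any number of classes and for each premium rule in [10].

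Section 2 sets up the model. Section 3 proves the lower bound, and Section 4 gives the construction. Section 5 improves the strategy of [10]. Section 6 contains minimax consequences and a numerical example, and Section 7 concludes.

## 2 Model and problem formulation

There are $n\ge1$ classes of business. Class $l$ has its own Poisson claims at rate $\lambda_l>0$. A common shock at rate $\lambda\ge0$ produces one claim in every class. Claim sizes $X_l>0$ are independent, with laws $F_l$ and finite second moments. The interest rate is $r>0$, and the stock has drift $\mu$ and volatility $\sigma>0$.

A *position* $h=(\pi,H_1,\dots,H_n)$ consists of the amount $\pi$ held in the stock and the retained claims $H_l=H_l(X_l)$. In the diffusion model of [10], its variance rate is
$$|h|^2=\sigma^2\pi^2+\sum_l(\lambda+\lambda_l)\,\mathbb EH_l^2+\lambda\sum_{i\ne l}\mathbb EH_i\,\mathbb EH_l .$$
This is a Hilbert norm on $\mathbb H=\mathbb R\times\prod_lL^2(F_l)$, equivalent to the product norm. Put
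$$D=\{h:\ 0\le H_l(x)\le x\text{ for all }l\},\qquad C=\{h:\ H_l\ge0\text{ for all }l\},\qquad e_0=(1/\sigma,0,\dots,0).$$
The cone $C$ is the closure of $\bigcup_{t>0}tD$.

The reinsurance premium rate $\delta(H)$ is the expected ceded claim rate plus one of the three loadings in [10]:
$$\sum_l\eta_l(\lambda+\lambda_l)\mathbb E(X_l-H_l),\qquad \sum_l\Lambda_l(\lambda+\lambda_l)\mathbb E(X_l-H_l)^2,\qquad \Lambda\,|(0,X-H)|^2 .$$
Let $c$ be the insurer's premium rate, and assume that $\kappa=\delta(0)-c>0$. In each case the drift of the surplus $U$ at level $u$ can be written as
$$ru+(\mu-r)\pi+c-\delta(H)-\sum_l(\lambda+\lambda_l)\mathbb EH_l=ru-\kappa+\langle\theta,h\rangle-R(h).$$
Here $\theta\in\mathbb H$, and $R$ is a quadratic form in $H$ with $0\le R(h)\le K|h|^2$ for some $K>0$. The safe level is $u_s=\kappa/r$.

We call $\theta$ the *market* and let it be an unknown element of $\mathbb H$. The norm, $R$, $r$ and $\kappa$ are known. The component $\langle\theta,e_0\rangle=(\mu-r)/\sigma$ is the Sharpe ratio of the stock. The other components measure the gap between quoted prices and true expected claims. For motivation, note that when claim frequencies are scaled by a large factor $N$, an error of order $\sqrt N$ in a frequency changes the limiting drift but not the limiting variance.

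The insurer observes returns and claims, summarized by a process $Y$. Under $\mathbb P_\theta$, the process $Y_t-\theta t$ is a cylindrical Brownian motion on $\mathbb H$. That is, its coordinates in an orthonormal basis are independent standard Brownian motions. We work on the canonical space, with the filtration $\{\mathcal F_t\}$ of $Y$. By Girsanov's theorem,
$$\frac{d\mathbb P_{y+v}}{d\mathbb P_y}\Big|_{\mathcal F_t}=\exp\Big\{\langle v,Y_t-yt\rangle-\tfrac12|v|^2t\Big\},\qquad y,v\in\mathbb H. \tag{2.1}$$

**Definition 2.1.** An *admissible strategy* is a progressively measurable $D$-valued process $h$ with $\int_0^t|h_s|^2ds<\infty$ almost surely for every $t$.

By (2.1), this definition does not depend on $\theta$. The *deficit* $Z=u_s-U$ satisfies
$$dZ_t=\big(rZ_t+R(h_t)\big)dt-\langle h_t,dY_t\rangle,\qquad Z_0=z=u_s-u. \tag{2.2}$$
For $m\ge u$ and $\alpha\in[0,1)$, let
$$M_t=m\vee\sup_{s\le t}U_s,\qquad \tau_\alpha=\inf\{t:U_t\le\alpha M_t\},\qquad \phi_\theta(u,m)=\inf_h\mathbb P_\theta(\tau_\alpha<\infty).$$
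Thus $\phi_\theta$ is the value function of [10] when $\theta$ is known.

For limits as $z\downarrow0$, fix $\bar m\ge u_s$ with $z_0:=u_s-\alpha\bar m>0$. We let $m=m(u)$ be any given function with $u\le m(u)\le\bar m$, for instance $m=u$ or $m=\bar m$. Drawdown has occurred by the time $Z$ reaches $u_s-\alpha m$. Conversely, if $Z$ stays nonnegative, drawdown cannot occur before $Z$ reaches $z_0$.

**Definition 2.2.** A *policy* $\nu$ assigns an admissible strategy to every small $z>0$. Its *exponent* in the market $\theta$ is
$$e_\nu(\theta)=\liminf_{z\downarrow0}\frac{\log\mathbb P_\theta(\tau_\alpha<\infty)}{\log z}.$$

Let $\Pi$ be the projection onto $C$, and let $C^\circ=\{y:\langle y,h\rangle\le0\text{ for all }h\in C\}$. We use the following standard facts, which hold for any closed convex cone. The point $\Pi w$ is the unique $k\in C$ such that $w-k\in C^\circ$ and $\langle w-k,k\rangle=0$. Moreover,
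$$\tfrac12|\Pi w|^2=\max_{k\in C}\Big\{\langle w,k\rangle-\tfrac12|k|^2\Big\}, \tag{2.3}$$
and this convex function has the $1$-Lipschitz gradient $\Pi w$. Define
$$p(\theta)=1+\frac{|\Pi\theta|^2}{2r},\qquad \Theta_y=\{\theta:\theta-\Pi\theta=y\}=y+(C\cap y^\perp),\quad y\in C^\circ .$$
The families $\Theta_y$ partition $\mathbb H$, and $y$ is the multiplier of the constraints $H_l\ge0$ in (2.3). Theorem 4.2 will show that $\phi_\theta=z^{p(\theta)+o(1)}$.

**Remark 2.1.** If only $\mu$ is unknown, the possible markets form a line $\theta+\mathbb Re_0$, which lies in a single $\Theta_y$.

The family $\Theta_0=C$ consists of the markets in which the constraints $H_l\ge0$ do not bind. It contains the market defined by the third loading, namely $\theta=((\mu-r)/\sigma^2,2\Lambda X)$. Under the first loading, $\theta=((\mu-r)/\sigma^2,k_1,\dots,k_n)$, where the constants $k_l$ solve
$$\lambda_lk_l+\lambda\sum_ik_i=(\lambda+\lambda_l)\eta_l. \tag{2.4}$$
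The inequality imposed in Section 5 of [10] to make the retentions positive says that every $k_l>0$. Those markets therefore lie in $\Theta_0$ as well.

Finally, we describe the optimal strategy for a known market $\theta_0$ with $\langle\theta_0,e_0\rangle\ne0$. This condition holds in [10], where $\mu>r$. Write
$$v_0=\Pi\theta_0,\qquad y_0=\theta_0-v_0,\qquad p_0=p(\theta_0),\qquad a=\frac{v_0}{p_0-1}. \tag{2.5}$$
For $\rho>0$, let $h_\rho$ be the unique maximizer in
$$\Psi(\rho)=\max_{h\in D}\Big\{\langle\theta_0,h\rangle-R(h)-\tfrac\rho2|h|^2\Big\}.$$

**Lemma 2.1.** *For $z>0$, the equation $\Psi(\rho)=rz$ has a unique root $\rho(z)$. The feedback $h^*(z)=h_{\rho(z)}$ keeps $Z$ positive and attains $\phi_{\theta_0}$. Moreover, $h^*(z)/z\to a$ as $z\downarrow0$.*

The equation $\Psi(\rho)=rz$ is the HJB equation of [10], with $\rho=-\phi_{uu}/\phi_u$. So $h^*$ is their strategy whenever they solve the problem over $D$, and we call it the *Han–Liang strategy*. The Appendix gives the verification argument in the present generality.

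## 3 Lower bound theorem

The bound is expressed through an ellipsoid and a family of quadratics:
$$\mathcal E=\{(s,x)\in\mathbb R\times\mathbb H:\ |x|^2\le2s(1-rs)\},\qquad q_{s,x}(v)=1-rs+\langle v,x\rangle+\tfrac s2|v|^2 .$$
The proof combines two known tools. One is a budget inequality of the kind that underlies the duality between ruin minimization and optimal stopping [4]. The other is the change-of-measure argument of sequential analysis [13].

**Theorem 3.1.** *Let $\alpha m<u\le m$ and $u<u_s$, and put $\zeta=(u_s-u)/(u_s-\alpha m)$. For every admissible strategy and every $y\in C^\circ$, there is a point $(s,x)\in\mathcal E$ such that*
$$\mathbb P_{y+v}(\tau_\alpha<\infty)\ \ge\ \zeta^{\,q_{s,x}(v)}\qquad\text{for all }v\in\mathbb H. \tag{3.1}$$

*Proof.* Let $\tau\ge\tau_\alpha$ be the first time that $Z$ reaches $u_s-\alpha m$, and let $B_t=Y_t-yt$. Since $R(h)-\langle y,h\rangle\ge0$ on $C$, the process $e^{-rt}Z_t$ is a local submartingale under $\mathbb P_y$. Up to time $\tau$ it is at most $(u_s-\alpha m)e^{-rt}$. Optional stopping and dominated convergence give
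$$w:=\mathbb E_y\big[e^{-r\tau}\big]\ge\zeta .$$

Define a probability $\widetilde{\mathbb P}$, carried by $\{\tau<\infty\}$, by $d\widetilde{\mathbb P}=w^{-1}e^{-r\tau}d\mathbb P_y$. Then $0<\widetilde{\mathbb E}\tau<\infty$. By (2.1), for every $v$,
$$\mathbb P_{y+v}(\tau<\infty)=w\,\widetilde{\mathbb E}\exp\Big\{r\tau+\langle v,B_\tau\rangle-\tfrac12|v|^2\tau\Big\}. \tag{3.2}$$
If $|v|^2=2r$, applying (3.2) to $\pm v$ shows that $\widetilde{\mathbb E}|\langle v,B_\tau\rangle|\le2/w$. Hence $v\mapsto\widetilde{\mathbb E}\langle v,B_\tau\rangle$ is a bounded linear functional, and we may define $s>0$ and $x\in\mathbb H$ by
$$\widetilde{\mathbb E}\tau=s\log(1/\zeta),\qquad \widetilde{\mathbb E}\langle v,B_\tau\rangle=-\langle v,x\rangle\log(1/\zeta).$$

Jensen's inequality in (3.2), together with $w\ge\zeta$, gives (3.1). Since probabilities are at most one, $q_{s,x}\ge0$ on $\mathbb H$. Taking $v=-x/s$ shows that $(s,x)\in\mathcal E$. ∎

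The number $s$ measures how long the strategy waits before it can fail. Waiting lets the true drift act, which gains $s|v|^2/2$ in the exponent. It also lets the deficit accrue interest, which costs $rs$. The same $s$ must serve in every market.

To compare the quadratics, we use the stereographic map
$$\Sigma(v)=\frac{\big(|v|^2-2r,\ 2\sqrt{2r}\,v\big)}{|v|^2+2r}.$$
It is injective and takes values in the unit sphere of $\mathbb R\times\mathbb H$. The map $(s,x)\mapsto\xi=(2rs-1,\sqrt{2r}\,x)$ sends $\mathcal E$ onto the closed unit ball. Expanding the inner product gives
$$q_{s,x}(v)=\Big(1+\frac{|v|^2}{2r}\Big)\frac{1+\langle\xi,\Sigma(v)\rangle}{2}. \tag{3.3}$$
Thus $q_{s,x}(v)\le1+|v|^2/2r$, and for each $v$ equality holds at exactly one point of $\mathcal E$.

**Corollary 3.1.** *(i) For every $\theta$, we have $\phi_\theta(u,m)\ge\zeta^{p(\theta)}$.*

*(ii) For every policy $\nu$ and every $y\in C^\circ$, there is a point $(s,x)\in\mathcal E$ with $e_\nu(y+v)\le q_{s,x}(v)$ for all $v\in\mathbb H$.*

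*Proof.* For (i), take $y=\theta-\Pi\theta$ and $v=\Pi\theta$ in (3.1), and use (3.3).

For (ii), apply Theorem 3.1 along a sequence $z\downarrow0$. The set $\mathcal E$ is weakly sequentially compact, so the resulting points converge weakly along a subsequence. The claim follows because $q_{s,x}(v)$ is weakly continuous in $(s,x)$ and $\log\zeta/\log z\to1$. ∎

## 4 Adaptive strategies and attainable exponents

### 4.1 The construction

Choose a dense sequence in $D$. Let $C_j$ be the cone generated by its first $j$ terms, and let $\Pi_j$ be the projection onto $C_j$. By (2.3), $|\Pi_jw|\uparrow|\Pi w|$ for every $w$. The map $\Pi_j$ depends on at most $j$ orthonormal coordinates, so it can be applied to $Y_t$.

By Carathéodory's theorem, every $h\in C_j$ is a nonnegative combination of linearly independent generators. The coefficients therefore sum to at most a constant, depending on $j$, times $|h|$. Since $D$ is convex and contains $0$, there is a nonincreasing sequence $c_j>0$ such that
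$$h\in C_j,\quad |h|\le c_j\quad\Longrightarrow\quad h\in D. \tag{4.1}$$

Our strategy has two phases. The second uses only the stock.

**Lemma 4.1.** *Start from $z\in(0,z_0)$, hold $h=e_0$ until $Z=0$, and hold $h=0$ afterwards. Then*
$$\mathbb P_\theta(Z\text{ reaches }z_0)\le A_\theta z,\qquad A_\theta=z_0^{-1}\exp\{2|\theta|z_0+rz_0^2\}.$$

*Proof.* Until it is absorbed at $0$, the process $Z$ is a diffusion with scale density $\exp\{2\langle\theta,e_0\rangle w-rw^2\}$. The ratio of the maximum to the minimum of this density on $[0,z_0]$ is at most $z_0A_\theta$. ∎

The first phase is a constrained form of the hedge of a claim that pays only when $Y_T$ is near or beyond a given point. Hedging such a claim is the method of Kulldorff [15] and Browne [7] for reaching a goal by a deadline. Given $b\in C$, $T\ge0$ and $j\ge1$, we use
$$h_t=Z_tk_t,\qquad k_t=\frac{\Pi_j(Y_t+Tb)}{T+1-t},\qquad 0\le t\le T. \tag{4.2}$$
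After time $T$ we use the strategy of Lemma 4.1.

**Lemma 4.2.** *Put $g=r+|b|^2/2$ and $\bar z=z(T+1)^{j/2}e^{gT}$. Suppose that $\bar z<\min\{c_j/e,\ z_0/e,\ r/(2K)\}$. Then the strategy above is admissible, keeps $Z\ge0$, and satisfies, for all $\theta$,*
$$\mathbb P_\theta(Z\text{ reaches }z_0)\le eA_\theta\,\bar z\,\exp\Big\{-\tfrac12(T-1)\,|\Pi_j(\theta+b)|^2\Big\}. \tag{4.3}$$

*Proof.* With the control (4.2), equation (2.2) has a unique positive solution up to a possible explosion time, and
$$d\log Z_t=\Big(r+Z_tR(k_t)-\tfrac12|k_t|^2\Big)dt-\langle k_t,dY_t\rangle. \tag{4.4}$$
Let $V_t=|\Pi_j(Y_t+Tb)|^2/\big(2(T+1-t)\big)$. Then $V_0\le T|b|^2/2$ and $|k_t|^2\le2V_t$.

The function $|\Pi_jw|^2/2$ depends on at most $j$ coordinates and has a $1$-Lipschitz gradient. Its mollifications therefore have Laplacian at most $j$. Applying Itô's formula to them and passing to the limit gives
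$$dV_t\le\Big(\tfrac12|k_t|^2+\frac{j}{2(T+1-t)}\Big)dt+\langle k_t,dY_t\rangle .$$
When we add this to (4.4), the stochastic integrals cancel. With $I_t=\int_0^tZ_sR(k_s)ds$, we obtain the pathwise bound
$$Z_t\le\bar z\,\exp\{-r(T-t)+I_t-V_t\}. \tag{4.5}$$

As long as $I\le1$, the inequalities $R(k)\le2KV$ and $Ve^{1-V}\le1$ give
$$I_t\le2K\bar z\int_0^te^{-r(T-s)}ds\le\frac{2K\bar z}{r}<1 .$$
By continuity, $I$ never reaches $1$. Hence there is no explosion, and on $[0,T]$,
$$Z_t\le e\bar z\,e^{-V_t}<z_0,\qquad |h_t|\le e\bar z\sqrt{2V_t}\,e^{-V_t}\le c_j .$$
The strategy is admissible by (4.1). By Lemma 4.1, the probability of reaching $z_0$ is at most $eA_\theta\bar z\,\mathbb E_\theta e^{-V_T}$.

Take $k=\Pi_j(\theta+b)$. Then $\langle k,\theta+b\rangle=|k|^2$, and (2.3) gives $V_T\ge\langle k,Y_T+Tb\rangle-|k|^2/2$. Therefore
$$\mathbb E_\theta e^{-V_T}\le\exp\Big\{-T|k|^2+\tfrac12(T+1)|k|^2\Big\},$$
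which proves (4.3). ∎

**Theorem 4.1.** *Let $b\in C$, $g=r+|b|^2/2$ and $0\le s\le1/g$. There is a policy $\nu^{s,b}$ that keeps $Z\ge0$ and satisfies, for each fixed $i$ and uniformly in $|\theta|\le i$,*
$$\mathbb P_\theta(Z\text{ reaches }z_0)\le z^{\,1-sg+\frac s2|\Pi_i(\theta+b)|^2-o(1)}. \tag{4.6}$$
*In particular, its exponent is at least $1-sg+\frac s2|\Pi(\theta+b)|^2$ in every market $\theta\in\mathbb H$.*

*Proof.* Put $L=\log(1/z)$ and $T=s(L-\sqrt L)$. Let $j$ be the largest integer with $j\le L^{1/4}$ and $c_j\ge e^{-\sqrt L/2}$. As $z\downarrow0$, we have $j\to\infty$ and $(T+1)^{j/2}=e^{o(\sqrt L)}$. Since $sg\le1$, it follows that $\bar z\le e^{-\sqrt L+o(\sqrt L)}$.

Thus Lemma 4.2 applies for small $z$, and (4.3) gives (4.6) once $j\ge i$. Letting $i\to\infty$ proves the last statement. ∎

### 4.2 The attainable exponents

**Theorem 4.2.** *Let $y\in C^\circ$, $\Theta\subset\Theta_y$ and $f:\Theta\to\mathbb R$. There is a policy with $e_\nu\ge f$ on $\Theta$ if and only if there is a point $(s,x)\in\mathcal E$ such that*
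$$f(\theta)\le q_{s,x}(\Pi\theta)\qquad\text{for all }\theta\in\Theta .$$
*Consequently, $\phi_\theta=z^{p(\theta)+o(1)}$ for every $\theta$, but no policy attains $p(\theta)$ at two distinct points of $\Theta_y$.*

*Proof.* Necessity is Corollary 3.1(ii).

For sufficiency, let $x'$ be the projection of $x$ onto the cone $C\cap y^\perp$. Then $|x'|\le|x|$, and $\langle v,x'\rangle\ge\langle v,x\rangle$ for every $v$ in that cone. Put $b=x'/s$, or $b=0$ if $s=0$. The definition of $\mathcal E$ gives $s(r+|b|^2/2)\le1$.

For $\theta=y+v\in\Theta_y$, we have $v+b\in C\cap y^\perp$, so $\Pi(\theta+b)=v+b$. By Theorem 4.1, the exponent of $\nu^{s,b}$ at $\theta$ is at least
$$1-rs-\tfrac s2|b|^2+\tfrac s2|v+b|^2=q_{s,x'}(v)\ge q_{s,x}(v).$$
The last sentence of the theorem follows from (3.3), Corollary 3.1(i) and the injectivity of $\Sigma$. ∎

## 5 Further discussions

We now return to the Han–Liang strategy. Fix a nominal market $\theta_0$ with $\langle\theta_0,e_0\rangle\ne0$, use the notation (2.5), and put $g=r+|a|^2/2$. Then
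$$\langle y_0,a\rangle=0,\qquad \langle\theta_0,a\rangle=(p_0-1)|a|^2=2r,\qquad v_0+a=p_0a,\qquad 2g=p_0|a|^2. \tag{5.1}$$
We first compute how the strategy performs when the nominal market is wrong.

**Theorem 5.1.** *In the market $\theta$, the exponent of $h^*$ is $\ell(\theta)^+$, where*
$$\ell(\theta)=1+\frac{\langle\theta,v_0\rangle}{r}-\frac{|v_0|^2}{2r}.$$
*For $\theta\in\Theta_{y_0}$,*
$$\ell(\theta)=p(\theta)-\frac{|\theta-\theta_0|^2}{2r}. \tag{5.2}$$

*Proof.* Under $h^*$, the process $\log Z$ is a diffusion given by (4.4) with $k_t=h^*(Z_t)/Z_t$. By Lemma 2.1, as $\log Z\to-\infty$ its drift tends to $r-\langle\theta,a\rangle-|a|^2/2$ and its variance rate tends to $|a|^2$. Its scale density at $w$ is therefore $e^{(\ell(\theta)+o(1))w}$ as $w\to-\infty$.

It follows that $Z$ reaches any fixed level in $(0,u_s]$ with probability $z^{\ell(\theta)^++o(1)}$. The probability of drawdown lies between the probabilities of reaching $u_s$ and $z_0$.

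For $\theta\in\Theta_{y_0}$, we have $\langle\theta,v_0\rangle=\langle\Pi\theta,v_0\rangle$ and $\theta-\theta_0=\Pi\theta-v_0$. This gives (5.2). ∎

The next theorem shows that the quadratic loss in (5.2) can be divided by $p_0$, and by no more.

**Theorem 5.2.** *There is a policy $\hat\nu$ with the following properties.*

*(i) In the nominal market, $\mathbb P_{\theta_0}(\tau_\alpha<\infty)\big/\phi_{\theta_0}(u,m)\to1$ as $z\downarrow0$.*

*(ii) In every market $\theta\in\mathbb H$, its exponent is at least that of $h^*$.*

*(iii) For $\theta\in\Theta_{y_0}$,*
$$e_{\hat\nu}(\theta)=p(\theta)-\frac{|\theta-\theta_0|^2}{2r\,p_0}. \tag{5.3}$$

*Conversely, every policy with $e_\nu(\theta_0)=p_0$ satisfies $e_\nu\le e_{\hat\nu}$ on $\Theta_{y_0}$.*

*Proof.* Put $f(\theta)=|\Pi(\theta+a)|^2/2g$ and $f_j(\theta)=|\Pi_j(\theta+a)|^2/2g$.

*Step 1: the function $f$ and the converse.* The function $f$ is convex and nonnegative. By (5.1), $f(\theta_0)=p_0=\ell(\theta_0)$ and $\nabla f(\theta_0)=v_0/r$. Hence $f\ge\ell^+$.

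The point $(1/g,a/g)$ lies in $\mathcal E$, and $q_{1/g,\,a/g}(v)=|v+a|^2/2g$. By (3.3), the quadratic $1+|v|^2/2r-|v+a|^2/2g$ is nonnegative. It vanishes at $v_0$, and its leading coefficient is $1/2r-1/2g=1/(2rp_0)$. Therefore $f$ equals the right side of (5.3) on $\Theta_{y_0}$.

Suppose that $e_\nu(\theta_0)=p_0$. The point given by Corollary 3.1(ii) with $y=y_0$ then maximizes $q_{s,x}(v_0)$ over $\mathcal E$. The maximizer is unique, so it is $(1/g,a/g)$. Hence $e_\nu\le f$ on $\Theta_{y_0}$.

It remains to construct a policy that satisfies (i) and has exponent at least $f$ everywhere.

*Step 2: the strategy.* Fix $j\ge3$, and put $\varepsilon=1/j$, $L=\log(1/z)$ and $T=(1-2\varepsilon)L/g$. Follow $h^*$ until the time
$$\tau=T\wedge\inf\big\{t:\ |\Pi_j(Y_t+ta)|\ge\varepsilon L\ \text{ or }\ |\log(Z_t/z)-gt|\ge\varepsilon L\big\}.$$
If $\tau=T$, continue with $h^*$. If $\tau<T$, start the policy $\nu^{1/g,\,a}$ of Theorem 4.1 from the deficit $Z_\tau$, using the increments of $Y$ after $\tau$.

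On $[0,\tau]$ we have $z^{1+\varepsilon}\le Z_t\le z^\varepsilon$. So for small $z$ there is no drawdown by time $\tau$, and (4.6) applies from $Z_\tau$.

*Step 3: all markets.* Uniformly in $|\theta|\le j$,
$$\mathbb P_\theta(\tau_\alpha<\infty\mid\mathcal F_\tau)\le z^{-o(1)}\big(z^{1-2\varepsilon}e^{g\tau}\big)^{f_j(\theta)}.$$
For $\tau<T$, this follows from (4.6) and $Z_\tau\le z^{1-\varepsilon}e^{g\tau}$. For $\tau=T$, the bracket equals one.

Let $k=\Pi_j(\theta+a)$. Since $\langle k,\theta+a\rangle=|k|^2$, the process $\exp\{-\langle k,Y_t+ta\rangle+|k|^2t/2\}$ is a $\mathbb P_\theta$-martingale. Also,
$$\langle k,Y_\tau+\tau a\rangle\le|k|\,|\Pi_j(Y_\tau+\tau a)|\le\varepsilon|k|L .$$
As $gf_j(\theta)=|k|^2/2$, optional stopping gives $\mathbb E_\theta e^{gf_j(\theta)\tau}\le z^{-\varepsilon|k|}$. Hence, uniformly in $|\theta|\le j$,
$$\mathbb P_\theta(\tau_\alpha<\infty)\le z^{(1-2\varepsilon)f_j(\theta)-\varepsilon|\theta+a|-o(1)}. \tag{5.4}$$

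*Step 4: the nominal market.* On $\{\tau=T\}$ the strategy agrees with $h^*$. By Lemma 2.1 and Theorem 4.1,
$$\mathbb P_{\theta_0}(\tau_\alpha<\infty)\le\phi_{\theta_0}+z^{-o(1)}\,\mathbb E_{\theta_0}\big[Z_\tau^{p_0};\ \tau<T\big]. \tag{5.5}$$
Put $k_t=h^*(Z_t)/Z_t$. By Lemma 2.1, $k_t=a+o(1)$ on $[0,\tau]$, with a deterministic error bound. With $B_t=Y_t-\theta_0t$, define a probability $\widehat{\mathbb P}$ by
$$\frac{d\widehat{\mathbb P}}{d\mathbb P_{\theta_0}}=\exp\Big\{-p_0\int_0^\tau\langle k_t,dB_t\rangle-\frac{p_0^2}2\int_0^\tau|k_t|^2dt\Big\}.$$
By (4.4),
$$Z_\tau^{p_0}=z^{p_0}\frac{d\widehat{\mathbb P}}{d\mathbb P_{\theta_0}}\exp\Big\{p_0\int_0^\tau\Big(r+Z_tR(k_t)-\langle\theta_0,k_t\rangle+\frac{p_0-1}2|k_t|^2\Big)dt\Big\}.$$
The integrand is $o(1)$ by (5.1). The expectation in (5.5) is therefore at most $z^{p_0-o(1)}\widehat{\mathbb P}(\tau<T)$.

Under $\widehat{\mathbb P}$ and up to time $\tau$, the process $Y$ has drift $\theta_0-p_0k_t=y_0-a+o(1)$. So, for a cylindrical Brownian motion $\widehat B$ and $t\le\tau$,
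$$Y_t+ta=\widehat B_t+ty_0+o(L),\qquad \log(Z_t/z)-gt=-\int_0^t\langle k_s,d\widehat B_s\rangle+o(L).$$
By (2.3), adding $ty_0\in C^\circ$ cannot increase $|\Pi_j(\cdot)|$.

Consider the coordinates of $\widehat B$ in the span of $C_j$, together with the stochastic integral above, all stopped at $\tau$. These are at most $j+1$ continuous martingales with quadratic variation $O(L)$. If $\tau<T$ and $z$ is small, one of them reaches $\varepsilon L/(2\sqrt j)$ in absolute value. The exponential martingale inequality gives $\widehat{\mathbb P}(\tau<T)\le z^{\beta}$ for small $z$, with $\beta=\beta(j)>0$.

By Corollary 3.1(i), $\phi_{\theta_0}\ge(z/u_s)^{p_0}$. Hence the last term of (5.5) is $o(\phi_{\theta_0})$.

*Step 5: letting $j$ grow.* Choose $w_j\downarrow0$ so that, for $z\le w_j$, the $j$th strategy has two properties: the ratio in (i) is at most $1+1/j$, and the $o(1)$ term in (5.4) is at most $1/j$. Let $\hat\nu$ use the $j$th strategy when $w_{j+1}<z\le w_j$. Then (i) holds, and $e_{\hat\nu}\ge\lim_jf_j=f$. ∎

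## 6 Some properties and numerical examples

For a nonempty set $\Theta$ of markets, let $\gamma(\Theta)$ be the supremum of those $\gamma$ for which some policy has $e_\nu\ge\gamma p$ on $\Theta$. Such a policy has probability of drawdown at most $\phi_\theta^{\gamma-o(1)}$ for every $\theta\in\Theta$. This is the analogue of the competitive minimax criterion of Feder and Merhav [8] in hypothesis testing.

**Corollary 6.1.** *The following statements hold, and the suprema in (i)–(iii) are attained.*

*(i) If $\Theta\subset\Theta_y$, then $\gamma(\Theta)=(1+d)/2$, where $d$ is the distance from the origin to the convex hull of $\Sigma(\Pi\Theta)$.*

*(ii) Suppose that only the stock drift is unknown, so that $\Theta=\{\theta'+te_0:t_1<t<t_2\}$ with $\theta'\perp e_0$. Put $S=|\Pi\theta'|$, $A=\sqrt{S^2+2r}$ and $\omega=\arctan(t_2/A)-\arctan(t_1/A)$. Then*
$$\gamma(\Theta)=\frac12+\frac12\sqrt{\frac{S^2+2r\,((\cos\omega)^+)^2}{S^2+2r}} .$$
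*In particular, if nothing is known about $\mu$, then $\gamma(\Theta)=\frac12\big(1+S/\sqrt{S^2+2r}\big)$.*

*(iii) $\gamma(\mathbb H)=\gamma(\Theta_0)=1/2$.*

*(iv) One policy has exponent at least $p(\theta)-1$ in every market. Conversely, if $p-e_\nu$ is bounded on a line $\theta'+\mathbb Re_0$, then $p-e_\nu\ge1$ at every point of that line.*

*Proof.* (i) By Theorem 4.2 and (3.3),
$$2\gamma(\Theta)-1=\sup_{|\xi|\le1}\ \inf_{\theta\in\Theta}\ \langle\xi,\Sigma(\Pi\theta)\rangle .$$
Let $\xi_0$ be the point of the closed convex hull nearest to the origin. The infimum is at most $\langle\xi,\xi_0\rangle\le d$. It equals $d$ for $\xi=\xi_0/d$, or for $\xi=0$ if $d=0$.

(ii) Let $v'=\Pi\theta'$, which is orthogonal to $e_0$, and write $t=A\tan\psi$. Then
$$\Sigma(v'+te_0)=\frac{(S^2,\sqrt{2r}\,v')}{A^2}+\frac{(-2r,\sqrt{2r}\,v')}{A^2}\cos2\psi+\frac{(0,\sqrt{2r}\,e_0)}{A}\sin2\psi .$$
The three vectors are orthogonal, with norms $S/A$, $\sqrt{2r}/A$ and $\sqrt{2r}/A$. So the image of $\Theta$ is a circular arc of angle $2\omega$. Its convex hull lies at distance $(\sqrt{2r}/A)(\cos\omega)^+$ from the centre of the circle. Now apply (i).

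(iii) By Theorem 4.1, the policy $\nu^{1/2r,\,0}$ has exponent at least $p/2$ everywhere. The upper bound follows from (ii) with $\theta'=0$.

(iv) The policy $\nu^{1/r,\,0}$ has exponent at least $p-1$ everywhere. For the converse, Corollary 3.1(ii) gives a point $(s,x)\in\mathcal E$ such that, along the line and with $v=\Pi\theta$,
$$p(\theta)-e_\nu(\theta)\ge rs-\langle v,x\rangle+(1-rs)\frac{|v|^2}{2r}.$$
Boundedness forces $rs=1$. Then $x=0$, and the right side equals $1$. ∎

In part (ii), $S$ is the best Sharpe ratio available from small retentions. When $\mu$ is completely unknown, the attainable fraction of the exponent rises from $1/2$ towards $1$ as $S$ grows.

**Example 6.1.** Take the nominal market from the first numerical example of [10]. It uses the expected value principle with $r=0.1$, $\mu=0.5$, $\sigma=1$, $(\eta_1,\eta_2)=(0.4,0.25)$ and $(\lambda,\lambda_1,\lambda_2)=(2,3,5)$. By (2.4), $(k_1,k_2)=(10.5,4.75)/31$. Hence $\theta_0\in\Theta_0$, $S^2\approx0.946$ and $p_0\approx6.53$.

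We consider two errors. In the first, the stock has no risk premium, so $|\theta-\theta_0|^2=0.16$. In the second, the drift is lower by $\mathbb EH_1+\mathbb EH_2$, which is the expected cost of one more common shock per unit time. Then $|\theta-\theta_0|^2=8/31$. All the resulting markets lie in $\Theta_0$, and (5.2) and (5.3) give the following exponents.

| True market | Known drift, $p(\theta)$ | Han–Liang strategy | Policy $\hat\nu$ |
|---|---|---|---|
| Nominal | 6.53 | 6.53 | 6.53 |
| First error | 5.73 | 4.93 | 5.61 |
| Second error | 2.90 | 1.61 | 2.70 |
| Both errors | 2.10 | 0.01 | 1.78 |

Under both errors, the Han–Liang strategy loses almost the whole exponent, while $\hat\nu$ keeps about 85% of it. No policy that keeps the nominal exponent can improve any entry of the last column. If the claim parameters are known and $\mu$ is completely unknown, Corollary 6.1(ii) gives $\gamma\approx0.954$.

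## 7 Conclusions

The drawdown exponent in the model of Han and Liang cannot be attained uniformly over an unknown drift. On each family $\Theta_y$, the attainable exponents are exactly those that lie below one of the quadratics $q_{s,x}$. Their strategy can nevertheless be improved near the safe level. Its quadratic loss from a wrong drift can be divided by $p_0$ at asymptotically no cost in the nominal market, and this factor is sharp on $\Theta_{y_0}$.

Two questions remain open. Theorems 3.1 and 4.1 hold in every market, but we have not determined all attainable exponents on sets that meet several families $\Theta_y$. We also have not treated the compound Poisson model, in which an unknown intensity changes more than the drift.

## Appendix: Proof of Lemma 2.1

The verification follows [1, 10, 16].

*The feedback.* Strong concavity shows that $h_\rho$ is locally Lipschitz in $\rho$, and the envelope theorem gives $\Psi'(\rho)=-|h_\rho|^2/2$. Moreover,
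$$0<\tfrac12\langle\theta_0,e_0\rangle^2\le\rho\Psi(\rho)\le\tfrac12|v_0|^2 .$$
So $h_\rho\ne0$, and $\Psi$ decreases strictly from $\infty$ to $0$. Hence $\rho(z)$ is well defined and continuously differentiable, and $h^*$ is locally Lipschitz.

The vector $\rho h_\rho$ maximizes $\langle\theta_0,k\rangle-R(k)/\rho-|k|^2/2$ over $\rho D$, with value $\rho\Psi(\rho)$. The sets $\rho D$ increase to a dense subset of $C$, so this value tends to $|v_0|^2/2$ as $\rho\to\infty$. On $C$, the objective is at most $(|v_0|^2-|k-v_0|^2)/2$. Therefore $\rho h_\rho\to v_0$.

Since $z\rho(z)\to|v_0|^2/2r=p_0-1$, we get $h^*(z)/z\to a$. In particular, $h^*(z)/z$ is bounded on $(0,u_s]$. So (2.2) has a unique positive solution until $Z$ reaches $u_s$. Drawdown has occurred by then, and we set $h=0$ afterwards.

*Exit from compact intervals.* Let $\varepsilon>0$ and $\beta=\rho(\varepsilon/2)$. Under $\mathbb P_{\theta_0}$ and any strategy, the drift of $e^{\beta Z}$ is at least $\beta e^{\beta Z}(rZ-\Psi(\beta))$. This is at least $\beta r\varepsilon/2$ while $Z\ge\varepsilon$. Hence $Z$ leaves $[\varepsilon,u_s]$ almost surely. It follows that $\sup_tU_t\ge u_s$ almost surely on $\{\tau_\alpha=\infty\}$.

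*Optimality.* For $u\ge0$, define
$$J(u)=\int_0^{u\wedge u_s}\exp\Big\{-\int_0^w\rho(u_s-t)\,dt\Big\}dw,$$
and put
$$G(u,m)=\frac{J(u)-J(\alpha m)}{J(m)-J(\alpha m)}\exp\Big\{-\int_{m\wedge u_s}^{u_s}\frac{J'(w)}{J(w)-J(\alpha w)}\,dw\Big\}.$$
Differentiation gives $G_m(m,m)=0$ for $m<u_s$. Below the safe level, the drift of $J(U)$ is
$$J'(U)\Big(\langle\theta_0,h\rangle-R(h)-\tfrac12\rho(Z)|h|^2-rZ\Big)\le0,$$
with equality for $h^*$.

Stop $G(U,M)$ at drawdown or when $U$ reaches $u_s$. The result is a bounded nonnegative supermartingale, and it is a martingale under $h^*$. By the preceding step, its limit is $1$ on $\{\tau_\alpha=\infty\}$. Hence $\mathbb P_{\theta_0}(\tau_\alpha=\infty)\le G(u,m)$ for every strategy. Under $h^*$ the safe level is never reached, so the limit is the indicator of $\{\tau_\alpha=\infty\}$, and equality holds. ∎

## References

1. Angoshtari, B., E. Bayraktar, and V. R. Young (2016). Optimal investment to minimize the probability of drawdown. *Stochastics*, 88(6), 946–958.
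2. Bai, L., J. Cai, and M. Zhou (2013). Optimal reinsurance policies for an insurer with a bivariate reserve risk process in a dynamic setting. *Insurance: Mathematics and Economics*, 53(3), 664–670.
3. Bäuerle, N. and G. Leimcke (2020). Robust optimal investment and reinsurance problems with learning. arXiv:2001.11301.
4. Bayraktar, E. and V. R. Young (2011). Proving regularity of the minimal probability of ruin via a game of stopping and control. *Finance and Stochastics*, 15(4), 785–818.
5. Bayraktar, E. and Y. Zhang (2015). Minimizing the probability of lifetime ruin under ambiguity aversion. *SIAM Journal on Control and Optimization*, 53(1), 58–90.
6. Browne, S. (1997). Survival and growth with a liability: optimal portfolio strategies in continuous time. *Mathematics of Operations Research*, 22(2), 468–493.
7. Browne, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. *Advances in Applied Probability*, 31(2), 551–577.
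8. Feder, M. and N. Merhav (2002). Universal composite hypothesis testing: a competitive minimax approach. *IEEE Transactions on Information Theory*, 48(6), 1504–1517.
9. Gurevich, D., D. Goswami, C. L. Fefferman, and C. W. Rowley (2022). Optimal control with learning on the fly: system with unknown drift. arXiv:2202.03620.
10. Han, X. and Z. Liang (2020). Optimal per-loss reinsurance and investment to minimize the probability of drawdown. arXiv:2010.12158.
11. Han, X., Z. Liang, and V. R. Young (2020). Optimal reinsurance to minimize the probability of drawdown under the mean-variance premium principle. *Scandinavian Actuarial Journal*. DOI:10.1080/03461238.2020.1788136.
12. Henkes, Y., B. P. G. van Parys, and B. Zwart (2026). Decision-centric large deviations for data-driven capital buffers in ruin models. arXiv:2607.17732.
13. Hoeffding, W. (1960). Lower bounds for the expected sample size and the average risk of a sequential procedure. *Annals of Mathematical Statistics*, 31(2), 352–368.
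14. Karatzas, I. (1997). Adaptive control of a diffusion to a goal and a parabolic Monge–Ampère-type equation. *Asian Journal of Mathematics*, 1(2), 295–313.
15. Kulldorff, M. (1993). Optimal control of favorable games with a time limit. *SIAM Journal on Control and Optimization*, 31(1), 52–69.
16. Pestien, V. C. and W. D. Sudderth (1985). Continuous-time red and black: how to control a diffusion to a goal. *Mathematics of Operations Research*, 10(4), 599–611.
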